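# A short proof of hidden convexity for quadratic constraints with implementation errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ben-Tal and den Hertog showed that a quadratic problem with one quadratic inequality has an exact conic quadratic relaxation if its two matrices are simultaneously diagonalizable. They deduced a conic quadratic robust counterpart for a convex quadratic constraint under ellipsoidal implementation error. We derive both results from one lemma about a parabola, whose proof takes a few sentences. No optimality conditions, duality theorem or separation theorem are needed. We also obtain their formula for an optimal solution, and remove their sign assumption in the one-constraint case. Their two-constraint theorem follows as well, provided that one constraint of the relaxation can be deleted without affecting optimality and a sign condition holds.

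**Keywords:** conic quadratic program, hidden convexity, implementation error, robust optimization, S-lemma

**JEL Classification:** C61

## 1 Introduction

A computed decision can seldom be carried out exactly. Robust Optimization therefore asks that a constraint survive every error from a given set, and seeks a tractable description of the decisions for which it does. For a convex quadratic constraint and an ellipsoid of errors, Ben-Tal and den Hertog [1, 2] found a description by conic quadratic inequalities. It rests on their main theorem [1, Theorem 4]: after simultaneous diagonalization, the equations $y_i=\frac12x_i^2$ may be relaxed to inequalities, and an optimal solution of the original problem can be recovered from one of the relaxation.

In this paper we give a short, self-contained proof of that theorem and of the robust counterpart. The idea is that a point above a parabola can be moved onto the parabola without increasing either of two given linear forms. Applied to each coordinate, this proves that the relaxation is exact. Applied to a single line, it proves the S-lemma, and hence the robust counterpart. The system printed in [1, Lemma 14] needs two small corrections, which we make in Section 3.

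Several proofs of such results are known, going back at least to Ben-Tal and Teboulle [4]. The proof in [1] upgrades the Fritz John conditions to KKT conditions within a case analysis. Jiang, Li and Wu [8] invoke the theorem and add a separate argument for unbounded problems. Chancelier and De Lara [5] obtain a convex reformulation by completing squares and applying a criterion from their theory of conditional infima. One can also pass through the exactness of the semidefinite relaxation, whose value equals that of the conic quadratic one (see [14]). When the constraint is an ellipsoid, the trust region optimality conditions [9] offer another route.

The closest work concerns the convexity of the joint range of two quadratic functions plus the nonnegative quadrant. This was stated by Tuy and Tuan [13], and proved by Flores-Bazán and Opazo [6], Nguyen [10], and Huy et al. [7]. Our Lemma 1 is in substance its one-variable case, so what we contribute there is the proof. In particular, Nguyen [10, Lemma 2.3] already uses the fact that a parabola cannot enclose two independent rays. These proofs work in the plane of function values, where the image of a line can degenerate. Thus [6] and [10] distinguish cases by linear dependence, and [7] treats six cases and uses a theorem of the alternative. We stay in the plane of the variables $(x_i,y_i)$, where the parabola is always the same, and the classification disappears. The separation step that leads to the S-lemma in [10] is replaced by a formula for the multiplier.

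The paper is organized as follows. Section 2 treats problems with one or two constraints, and the S-lemma. Section 3 derives the robust counterpart, and Section 4 concludes.

## 2 Simultaneously diagonalizable quadratic forms

### 2.1 Diagonalization and a lemma in the plane

Real symmetric matrices are *simultaneously diagonalizable* (SD) if one nonsingular $S$ makes $S^TMS$ diagonal for each of them. A pair $A,D$ with $A\succ0$ is always SD: take $S=A^{-1/2}Q$, where $Q$ is orthogonal and diagonalizes $A^{-1/2}DA^{-1/2}$.

We denote the parabola and its epigraph by
$$
\Gamma=\{(x,y)\in\mathbb R^2: y=\tfrac12x^2\},\qquad K=\{(x,y)\in\mathbb R^2: y\ge\tfrac12x^2\}.
$$

**Lemma 1** *Let $\ell$ and $m$ be linear forms on $\mathbb R^2$. For every $p\in K$ there is a $q\in\Gamma$ with $\ell(q)\le\ell(p)$ and $m(q)\le m(p)$.*

**Proof:** Each form is nonpositive on a closed half of the unit circle, and two closed semicircles share at least two points. So there is a unit vector $d\ne(0,1)$ with $\ell(d)\le0$ and $m(d)\le0$. Neither form increases along the ray $p+sd$, $s\ge0$. Since the ray does not point straight up, the function $y-\frac12x^2$ tends to $-\infty$ along it. This function is nonnegative at $p$, so it vanishes at some point $q$ of the ray. $\square$

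### 2.2 Problems with one or two quadratic constraints

Consider the problem
$$
(P)\qquad \min_z\ \{\tfrac12z^TDz+e^Tz\ :\ \tfrac12z^TAz+b^Tz+c\le0\},
$$
where $A$ and $D$ are SD and may both be indefinite. Write
$$
S^TAS=\operatorname{diag}(\alpha_i),\quad S^TDS=\operatorname{diag}(\delta_i),\quad \beta=S^Tb,\quad \epsilon=S^Te,
$$
and define the linear forms
$$
\varphi_i(x,y)=\delta_iy+\epsilon_ix,\qquad \ell_i(x,y)=\alpha_iy+\beta_ix .
$$
With $z=Sx$ and $p_i=(x_i,y_i)=(x_i,\frac12x_i^2)$, problem $(P)$ becomes
$$
(P_1)\qquad \min\Big\{\sum_i\varphi_i(p_i)\ :\ \sum_i\ell_i(p_i)+c\le0,\ \ p_i\in\Gamma\ \ \forall i\Big\}.
$$
Its conic quadratic relaxation is
$$
(P_2)\qquad \min\Big\{\sum_i\varphi_i(p_i)\ :\ \sum_i\ell_i(p_i)+c\le0,\ \ p_i\in K\ \ \forall i\Big\}.
$$
For an optimal solution $p_i^*=(x_i^*,y_i^*)$ of $(P_2)$, put $J=\{i:p_i^*\notin\Gamma\}$ and $\theta_i^*=\ell_i(p_i^*)$.

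Part (b) of the next theorem is Theorem 4 of [1], without the sign condition imposed there (Assumption 3).

**Theorem 2** *Let $A$ and $D$ be SD.*

*(a) For every feasible point of $(P_2)$ there is a feasible point of $(P_1)$ at which neither the objective nor the constraint function is larger. Hence $(P)$ and $(P_2)$ have the same infimum, finite or not, and if one of them attains it, so does the other.*

*(b) Let $(x^*,y^*)$ be optimal for $(P_2)$. Define, with any choice of the signs,*
$$
\bar x_i=\begin{cases}
x_i^* & \text{if } i\notin J,\text{ or if } \alpha_i=0,\ \beta_i\ne0,\\[2pt]
\pm\sqrt{2y_i^*} & \text{if } i\in J,\ \alpha_i=\beta_i=0,\\[2pt]
\frac1{\alpha_i}\Big(-\beta_i\pm\sqrt{\beta_i^2+2\alpha_i\theta_i^*}\Big) & \text{if } i\in J,\ \alpha_i\ne0,
\end{cases}\tag{1}
$$
*and $\bar y_i=\frac12\bar x_i^2$. Then $(\bar x,\bar y)$ is optimal for $(P_1)$, and $z=S\bar x$ is optimal for $(P)$.*

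**Proof:** (a) Apply Lemma 1 to $\ell_i$, $\varphi_i$ and $p_i$, for each $i$. The second sentence follows because $\Gamma\subset K$.

(b) Let $i\in J$, so that $p_i^*$ is interior to $K$. If $\ell_i(d)=0$, then replacing $p_i^*$ by $p_i^*\pm sd$ preserves feasibility for small $s$. Optimality therefore gives
$$
\ell_i(d)=0\ \Longrightarrow\ \varphi_i(d)=0. \tag{2}
$$
So any point of $\Gamma$ with $\ell_i=\theta_i^*$ can replace $p_i^*$ without changing the constraint function or the objective. Formula (1) supplies such a point, since in each line $\bar x_i$ solves $\frac12\alpha_it^2+\beta_it=\theta_i^*$. In the last line the roots are real, because
$$
\beta_i^2+2\alpha_i\theta_i^*=(\beta_i+\alpha_ix_i^*)^2+\alpha_i^2\big(2y_i^*-(x_i^*)^2\big)>0 .
$$
Thus $(\bar x,\bar y)$ is feasible for $(P_1)$ and attains the value of its relaxation. $\square$

The second line of (1) carries the extra condition $\epsilon_i=0$ in [1]; by (2) it holds automatically. The perturbation behind (2) is the one familiar from linear programming and from rank reduction [11].

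We now add to $(P)$ a second constraint $\frac12z^TBz+h^Tz+k\le0$, where also $S^TBS=\operatorname{diag}(\eta_i)$. Put $\kappa=S^Th$ and $\psi_i(x,y)=\eta_iy+\kappa_ix$. Let $(\bar P_1)$ and $(\bar P_2)$ be $(P_1)$ and $(P_2)$ with the additional constraint $\sum_i\psi_i(p_i)+k\le0$.

**Theorem 3** *Let $A$, $B$ and $D$ be SD, and assume that $\eta_i\ge0$ whenever $\alpha_i=\delta_i=0$. Let $(x^*,y^*)$ be optimal for both $(\bar P_2)$ and $(P_2)$. Choose the signs in (1) as follows.*

- *In the second line, take $+$ if $\kappa_i\le0$, and $-$ otherwise.*
- *In the third line, take the larger root if $\kappa_i\le\eta_i\beta_i/\alpha_i$, and the smaller root otherwise.*

*Then $(\bar x,\bar y)$ is optimal for $(\bar P_1)$.*

**Proof:** By the proof of Theorem 2(b), the objective and the first constraint keep their values. It remains to check that $\psi_i$ does not increase for $i\in J$.

In the first line of (1), $x_i$ is fixed and $y_i$ decreases. Here (2) with $d=(0,1)$ gives $\delta_i=0$, so $\eta_i\ge0$.

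In the second line, $y_i$ is fixed and $\kappa_i\bar x_i=-|\kappa_i|\sqrt{2y_i^*}\le\kappa_ix_i^*$.

In the third line, $p_i^*$ lies on the chord that the line $\ell_i=\theta_i^*$ cuts from $K$. Along this chord $\psi_i$ has slope $\kappa_i-\eta_i\beta_i/\alpha_i$ in $x$, so the chosen endpoint minimizes it. $\square$

The choice of endpoint is taken from [1], and Theorem 3 contains Theorem 8 of that paper. Indeed, Assumption 6 there excludes an index with $\alpha_i,\delta_i,\eta_i$ all nonpositive and not all zero, which implies our sign condition. Assumption 7 there provides KKT multipliers for $(\bar P_2)$, with that of the second constraint equal to zero (after exchanging the constraints if necessary). Then $(x^*,y^*)$ is a KKT point of the convex problem $(P_2)$, and hence is optimal for it. The additional branches of the formula in [1] have $\alpha_i=\beta_i=0$ and $(\delta_i,\epsilon_i)\ne(0,0)$, which (2) rules out for $i\in J$.

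### 2.3 The S-lemma and its diagonal form

Lemma 1 also proves Yakubovich's S-lemma (see [12]), with no diagonalizability assumption. Choosing the multiplier as an infimum of ratios is a classical device, as in the one-step Hahn–Banach extension.

**Lemma 4** *Let $F$ and $G$ be polynomials of degree at most two on $\mathbb R^n$, with $G$ negative somewhere. Then $F\ge0$ on $\{G\le0\}$ if and only if $F+vG\ge0$ on $\mathbb R^n$ for some $v\ge0$.*

**Proof:** The "if" part is immediate. For the converse, put
$$
v=\inf_{G(z)<0}\frac{F(z)}{-G(z)}\ \in[0,\infty).
$$
Then $F+vG\ge0$ wherever $G\le0$.

Now let $G(z')>0$, and take any $z$ with $G(z)<0$. Choose $\lambda\in(0,1)$ with $(1-\lambda)G(z)+\lambda G(z')=0$. On the line $z_t=z+t(z'-z)$ we have
$$
G(z_t)=G(z)+\ell(t,\tfrac12t^2),\qquad F(z_t)=F(z)+m(t,\tfrac12t^2)
$$
for suitable linear forms $\ell$ and $m$. Lemma 1, applied to $p=\lambda(1,\frac12)\in K$, yields a $t$ with
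$$
G(z_t)\le(1-\lambda)G(z)+\lambda G(z')=0,\qquad F(z_t)\le(1-\lambda)F(z)+\lambda F(z').
$$
The first inequality gives $F(z_t)\ge0$. Dividing the second by $\lambda G(z')=-(1-\lambda)G(z)>0$, we obtain
$$
\frac{F(z)}{-G(z)}+\frac{F(z')}{G(z')}\ge0 .
$$
Taking the infimum over $z$ gives $F(z')+vG(z')\ge0$. $\square$

For SD matrices, $F+vG$ can be minimized one coordinate at a time. This gives Lemma 12 of [1]. We keep the notation of Section 2.2, and read $r^2/0$ as $0$ if $r=0$ and as $+\infty$ otherwise.

**Corollary 5** *Let $A$ and $D$ be SD, and let $z^TAz+2b^Tz+c$ be positive somewhere. Then*
$$
z^TAz+2b^Tz+c\ge0\ \Longrightarrow\ z^TDz+2e^Tz+f\ge0
$$
*holds if and only if there is a $v\ge0$ with*
$$
\delta_i-v\alpha_i\ge0\quad\forall i,\qquad \sum_i\frac{(\epsilon_i-v\beta_i)^2}{\delta_i-v\alpha_i}\le f-cv .
$$

**Proof:** By Lemma 4, the implication holds if and only if, for some $v\ge0$,
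$$
\sum_i\big[(\delta_i-v\alpha_i)x_i^2+2(\epsilon_i-v\beta_i)x_i\big]+f-cv\ge0\qquad\forall x .
$$
The infimum of $\tau t^2+2rt$ over $t$ is $-r^2/\tau$ if $\tau\ge0$, and $-\infty$ otherwise. $\square$

The dual problem of [1, Theorem 5] follows too. If $(P_2)$ is strictly feasible, then by Theorem 2(a) so is $(P)$, and the two have the same value. Corollary 5, applied to $-A,-b,-2c$ and $f=-2\mu$, characterizes the lower bounds $\mu$ of $(P)$. It shows that the common value is
$$
\sup\Big\{cv-\sum_i\frac{(\epsilon_i+v\beta_i)^2}{2(\delta_i+v\alpha_i)}\ :\ v\ge0,\ \ \delta_i+v\alpha_i\ge0\ \ \forall i\Big\}.
$$

## 3 A quadratic constraint with implementation error

Let $A\succ0$, let $D$ be symmetric, and let $\rho>0$. We consider the robust constraint
$$
(x+a)^TD(x+a)+2e^T(x+a)\le f\qquad\forall a:\ a^TAa\le\rho^2 . \tag{3}
$$
By Section 2.1, $A$ and $D$ are SD. Let $S$, $\alpha_i$ and $\delta_i$ be as before.

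**Theorem 6** *A vector $x$ satisfies (3) if and only if there are $v\in\mathbb R$ and $w\in\mathbb R^n$ with*
$$
(RQ)\quad\begin{cases}
\sum_iw_i+\rho^2v+x^TDx+2e^Tx\le f\\[3pt]
\big\|\big(2[S^T(Dx+e)]_i,\ w_i-v\alpha_i+\delta_i\big)\big\|_2\le w_i+v\alpha_i-\delta_i,\quad\forall i\\[3pt]
v\ge0 .
\end{cases}
$$
*If $D\succeq0$, this is a conic quadratic system in $(x,v,w)$.*

**Proof:** Put $a=Su$, $r=S^T(Dx+e)$ and $\gamma=f-x^TDx-2e^Tx$. Then (3) says that
$$
\sum_i\alpha_iu_i^2-\rho^2\le0\ \Longrightarrow\ \gamma-\sum_i(\delta_iu_i^2+2r_iu_i)\ge0 .
$$
The premise holds strictly at $u=0$. By Lemma 4, (3) is therefore equivalent to the existence of a $v\ge0$ such that, with $\tau_i=v\alpha_i-\delta_i$,
$$
\sum_i(\tau_iu_i^2-2r_iu_i)\ge\rho^2v-\gamma\qquad\forall u .
$$
The terms involve different variables. So this holds exactly when they have lower bounds $-w_i$ with $\sum_iw_i\le\gamma-\rho^2v$, which is the first line of $(RQ)$. The second line expresses these lower bounds, since
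$$
\tau t^2-2rt+w\ge0\ \ \forall t\quad\iff\quad \tau,w\ge0,\ r^2\le\tau w\quad\iff\quad\|(2r,\,w-\tau)\|_2\le w+\tau .
$$
Finally, if $D=L^TL$, the first line of $(RQ)$ reads $\|(2Lx,\,s-1)\|_2\le s+1$, where $s=f-2e^Tx-\rho^2v-\sum_iw_i$ is affine. $\square$

Theorem 6 is Lemma 14 of [1] with two corrections. The second line is printed there as $r_i^2+(w_i-\tau_i)^2\le(w_i+\tau_i)^2$ together with $\tau_i\ge0$. This omits the factor $2$, and it allows $w_i<0$ when $\tau_i=0$. The following example shows that both corrections are needed.

**Example.** Let $n=1$, $A=S=\rho=1$ and $x=0$. For $(D,e,f)=(0,1,1)$, the printed system is satisfied by $v=w=\frac12$. For $(D,e,f)=(1,0,0)$, it is satisfied by $v=1$, $w=-1$. In both cases (3) fails at $a=1$. $\square$

## 4 Concluding remarks

For one constraint and SD matrices, the exactness of the relaxation is Lemma 1 applied coordinatewise. The robust counterpart follows from the same lemma applied along a line. The two-constraint result still needs the hypotheses of Theorem 3, and we make no claim about general intersections of two ellipsoids.

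The proof of Lemma 1 uses only that $\frac12x^2$ is continuous and grows faster than $|x|$. Hence the comparison of $(P_1)$ with $(P_2)$ in Theorem 2(a) remains valid when each $\frac12x_i^2$ is replaced by a continuous function $\omega_i(x_i)$ with $\omega_i(t)/|t|\to\infty$ as $|t|\to\infty$. The relaxation is convex whenever the $\omega_i$ are. For other extensions to separable problems, see [3].
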